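# A saddlepoint approximation for the Fisher matrix normalizing constant with bounded relative error in all dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kume et al. (2013) gave a closed-form saddlepoint approximation to the normalizing constant of the Fisher matrix distribution on the Stiefel manifold of orthonormal $q$-frames in $\mathbb R^d$. Its logarithm can be in error by an amount of order $q^3/d$. We show how to remove this loss of accuracy. The same formula is evaluated at new arguments, obtained from one scalar equation and the eigenvalues of one $q\times q$ matrix, and is multiplied by an elementary factor. We prove that the logarithm of the result is in error by at most $Kq/\{(d+1)(d-q+1)\}$, for all integers $d\geqslant q\geqslant1$ and all real parameter matrices. Here $K$ is an absolute constant, which we do not evaluate. The relative error is therefore bounded over all Stiefel manifolds, including the orthogonal groups, and tends to zero uniformly as $d-q\to\infty$. The order of the bound is attained at the uniform distribution. The proof uses a maximum principle. The same accuracy carries over to the nonsingular noncentral Wishart density with integer degrees of freedom.

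*Some key words:* Bessel function of matrix argument; Directional data; High dimension; Maximum principle; Noncentral Wishart distribution; Stiefel manifold.

## 1. INTRODUCTION

For $d\geqslant q$, let $\mathcal V_{d,q}$ be the set of real $d\times q$ matrices $X$ with $X^{\rm T}X=I_q$. The Fisher matrix distribution (Downs, 1972; Khatri & Mardia, 1977) has density

$$
f(X;A)=\mathcal C(A)^{-1}\exp\{\operatorname{tr}(A^{\rm T}X)\},\qquad \mathcal C(A)=\int_{\mathcal V_{d,q}}\exp\{\operatorname{tr}(A^{\rm T}X)\}\,{\rm d}X, \tag{1}
$$

where ${\rm d}X$ is the invariant measure of total mass $\prod_{k=d-q+1}^d2\pi^{k/2}/\Gamma(k/2)$. The constant depends only on the singular values $\omega_1,\ldots,\omega_q$ of $A$. The ratio $\mathcal C(A)/\mathcal C(0)$ is the Bessel function of matrix argument ${}_0F_1(d/2;A^{\rm T}A/4)$, which also appears in the noncentral Wishart density; see Herz (1955) and Muirhead (1982).

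Kume et al. (2013) derived saddlepoint approximations for Fisher–Bingham distributions on Stiefel manifolds and found them to be explicit in the case (1). For fixed $d$ and $q$, they obtained the limiting relative errors at zero and infinite concentration. This leaves open what happens at intermediate concentrations, and how large $q$ may be. Proposition 2 below shows that uniform accuracy of their first-order approximation requires $q^3/d\to0$, and that removing the whole error term of order $1/d$ still leaves the requirement $q^2/d\to0$. Examples with $(d,q)=(40,20)$ already occur in the applied literature (Bagyan & Richards, 2024, § 4).

The aim of this paper is to give an explicit approximation whose relative error is controlled for all $d$, $q$ and $A$. Theorem 1 shows that its logarithmic error is at most a constant multiple of $q/\{d(d-q+1)\}$. When $q=d/2$, for example, the relative error is $O(1/d)$ uniformly in $A$, whereas the first-order saddlepoint approximation can be wrong by a factor $\exp(cd^2)$ with $c>0$.

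Several other approaches are available. The Laplace approximation of Butler & Wood (2003) agrees with the first-order saddlepoint approximation up to a factor free of $A$. Bagyan & Richards (2024) bound the remainder of the zonal polynomial series under growth conditions on $A$. General error bounds for saddlepoint approximations, such as those of Katsevich (2025), need the dimension of the statistic, here $q(q+1)/2$, to be small relative to the sample size, here $d$.

For $q$ comparable with $d$, the closest work comes from physics and random matrix theory. Brézin & Gross (1980) found, by a formal argument, the leading term of the logarithm of the unitary analogue of (1) with $q=d$; see Zuber (2008) for the orthogonal group. Rigorous results give the limit of $d^{-2}$ times the logarithm of such integrals (Collins et al., 2009; Guionnet & Huang, 2023), or a full expansion in the unitary case at small parameter values (Novak, 2020). We know of no earlier elementary approximation whose relative error is bounded uniformly in $A$ and in both dimensions.

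Our equation (5) is a rectangular version of the equation of Brézin & Gross. The parity argument in Lemma 2 is adapted from the usual treatment of loop equations for matrix models (Ambjørn et al., 1993; Chekhov & Eynard, 2006). The new elements are the closed form (6), which collects the first three orders of the expansion, and the argument which bounds its error.

## 2. A DIFFERENTIAL EQUATION FOR THE NORMALIZING CONSTANT

We begin with an informal description of the method. Let $\nabla_1$ and $\Delta_1$ be the gradient and Laplacian with respect to the first column of $A$. The first column of $X$ is a unit vector, so $\Delta_1\mathcal C=\mathcal C$. Hence $W=\log\mathcal C$ satisfies

$$
\Delta_1W+|\nabla_1W|^2=1. \tag{2}
$$

In terms of singular values, this is one equation of the system studied by James (1955) and Muirhead (1970).

The argument has five steps.

(a) We construct a function $\hat W$ which satisfies (2) apart from a small residual.

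(b) As the largest singular value tends to infinity, $W-\hat W$ converges to the corresponding error on $\mathcal V_{d-1,q-1}$. This leaves $d-q$ unchanged and permits induction on $q$.

(c) At a maximum of $W-\hat W$ minus a comparison function, (2) gives an inequality which involves only explicit quantities.

(d) By invariance, the first column may be taken to carry the largest singular value. With this choice, the residual is dominated using a comparison function of a single scalar, the root $s$ of (5).

(e) The same comparison function serves for every $q$, so errors do not accumulate in the induction.

## 3. SADDLEPOINT APPROXIMATIONS

### 3·1. *Review of the first-order approximation*

Write $n=d-q+1$, and let $\nu=dq-q(q+1)/2$ be the dimension of $\mathcal V_{d,q}$. For positive $t_1,\ldots,t_q$ and $s$, define

$$
F(t_1,\ldots,t_q;s)=(2\pi)^{\nu/2}\prod_{j=1}^q\frac{e^{t_j}}{t_j^{1/2}(t_j+s)^{(n-2)/2}}\prod_{j<k}(t_j+t_k)^{-1/2}. \tag{3}
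$$

The first-order approximation of Kume et al. (2013, § 3·4) simplifies to

$$
\hat{\mathcal C}_1(A)=F(t_1,\ldots,t_q;d/2),\qquad t_j=(d^2/4+\omega_j^2)^{1/2}. \tag{4}
$$

### 3·2. *The modified approximation*

We replace $d/2$ by the unique positive solution $s$ of

$$
\frac ns+\sum_{j=1}^q\frac1{(s^2+\omega_j^2)^{1/2}}=2. \tag{5}
$$

The left-hand side decreases in $s$, and $n/2<s\leqslant(d+1)/2$. Put

$$
r_j=(s^2+\omega_j^2)^{1/2},\qquad\sigma=\frac n{s^3}+\sum_{j=1}^q\frac1{r_j^3}.
$$

Let $\rho_1,\ldots,\rho_q$ be the positive square roots of the eigenvalues of

$$
G=\operatorname{diag}(r_1^2,\ldots,r_q^2)-\tfrac12aa^{\rm T},\qquad a_j=\omega_j/r_j^{1/2}.
$$

Since $\sum_j1/r_j<2$, the Cauchy–Schwarz inequality shows that $G-s^2I_q$ is positive semidefinite, so $\rho_j\geqslant s$. The proposed approximation is

$$
\hat{\mathcal C}(A)=F(\rho_1,\ldots,\rho_q;s)\,\Big(\frac{n^2\sigma}8\Big)^{-1/48}\exp\Big\{\frac q4+h(s)\Big\}, \tag{6}
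$$

where

$$
h(s)=(n-2)\Big(s-\frac n2\Big)-\frac12\Big(s^2-\frac{n^2}4\Big)-\frac{(n-1)(n-2)}4\log\frac{2s}n .
$$

### 3·3. *Practical issues*

Equation (5) can be solved by bisection. The only further work beyond (4) is to find the eigenvalues of $G$, a rank-one modification of a diagonal matrix. Repeated or zero singular values need no special treatment. The function $\hat{\mathcal C}$ is smooth in $A$, so gradient methods can be applied to the approximate likelihood.

## 4. THEORETICAL RESULTS

Theorem 1 is the main result. Propositions 1 and 2 describe the errors of (6) and (4) at the uniform distribution. The proofs are in the Appendix.

**THEOREM 1.** *There is an absolute constant $K$ such that, for all integers $d\geqslant q\geqslant1$ and every real $d\times q$ matrix $A$,*

$$
\left|\log\frac{\hat{\mathcal C}(A)}{\mathcal C(A)}\right|\leqslant K\Big(\frac1n-\frac1{2s}\Big)\leqslant\frac K{d-q+1}\min\Big(\frac q{d+1},\ \sum_{j=1}^q\frac1{2\omega_j}\Big). \tag{7}
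$$

Thus $\hat{\mathcal C}/\mathcal C$ lies between two absolute positive constants, even when $q=d$. It tends to one as $d-q\to\infty$, with no condition on $q/d$ or on the size, rank or conditioning of $A$. It also tends to one when $\sum_j1/\omega_j\to0$, whatever the dimensions.

Let $\mu(x)=\log\Gamma(x)-(x-\tfrac12)\log x+x-\tfrac12\log(2\pi)$ be the remainder in Stirling's formula.

**PROPOSITION 1.** *For all $d\geqslant q\geqslant1$, $\log\{\hat{\mathcal C}(0)/\mathcal C(0)\}=\sum_{k=n}^de_k$, where*

$$
e_k=\frac k4-\frac38+\mu\Big(\frac k2\Big)-\Big\{\frac{k(k-1)}4-\frac1{24}\Big\}\log\Big(1+\frac1k\Big).
$$

*Consequently, uniformly in $q$,*

$$
\log\frac{\hat{\mathcal C}(0)}{\mathcal C(0)}=\Big\{\frac18+O\Big(\frac1n\Big)\Big\}\frac q{(d+1)(d-q+1)} .
$$

The order of the uniform bound in (7) is therefore the correct one for the approximation (6).

**PROPOSITION 2.** *For all $d\geqslant q\geqslant1$,*

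$$
\log\frac{\hat{\mathcal C}_1(0)}{\mathcal C(0)}\geqslant\frac{q(2q^2+3q-1)}{24d}+\frac{q^2(q-1)^2}{48d^2}-\frac q{45d^3}.
$$

*For fixed $q$, the left-hand side equals the first term on the right plus $O(d^{-2})$.*

The first term is the one that a second-order saddlepoint correction is designed to remove. Rescaling (4) by a constant cannot make it uniformly accurate, because $\hat{\mathcal C}_1(tA)/\mathcal C(tA)\to1$ as $t\to\infty$ for $A$ of full rank (Kume et al., 2013, Proposition 4).

## 5. SOME CONSEQUENCES

### 5·1. *Likelihood inference*

Write $\varepsilon=Kq/\{(d+1)(d-q+1)\}$. For $N$ independent observations from (1), replacing $\mathcal C$ by $\hat{\mathcal C}$ changes the loglikelihood by at most $N\varepsilon$ at every parameter value. In any submodel, a maximizer of the approximate loglikelihood therefore has exact loglikelihood within $2N\varepsilon$ of the supremum. Any Wilks statistic changes by at most $4N\varepsilon$. For any prior with a proper posterior, the posterior density changes by a factor between $e^{-2N\varepsilon}$ and $e^{2N\varepsilon}$.

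### 5·2. *The noncentral Wishart density*

Let $Z$ be a $d\times q$ Gaussian matrix with mean $\Xi$, whose rows are independent with positive-definite covariance matrix $\Sigma$. Let $d\geqslant q$, and let $f_0$ be the Wishart density of $S=Z^{\rm T}Z$ when $\Xi=0$. Writing $Z=XS^{1/2}$ and integrating over $X\in\mathcal V_{d,q}$ shows that $S$ has density

$$
f_0(S)\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}\Xi^{\rm T}\Xi)\}\,\mathcal C(\Xi\Sigma^{-1}S^{1/2})/\mathcal C(0).
$$

Substituting $\hat{\mathcal C}$ in the numerator gives a formula which is correct to within a factor $e^{\pm\varepsilon}$ for all $S$, $\Xi$ and $\Sigma$, including the extreme tails.

### 5·3. *Fisher–Bingham distributions*

Since (7) is uniform in $A$, it is preserved by mixing over $A$. Add a term $\operatorname{vec}(X)^{\rm T}B\operatorname{vec}(X)$ to the exponent in (1), and write $B=\Lambda\otimes I_d+LL^{\rm T}/2$, where $\Lambda$ is symmetric and $L$ has $k$ columns. Every symmetric $B$ has this form for some $k$. By the formula for the Gaussian moment generating function, the normalizing constant is $e^{\operatorname{tr}\Lambda}$ times the expectation of $\mathcal C(A+Z)$, where $\operatorname{vec}(Z)\sim\mathcal N_{dq}(0,LL^{\rm T})$. Using $\hat{\mathcal C}$ in this $k$-dimensional integral changes it by a factor within $e^{\pm\varepsilon}$. This is useful when $k$ is small. We do not obtain a closed form for general $B$.

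## 6. NUMERICAL ACCURACY

Table 1 compares (4) and (6) in some cases where $\mathcal C(A)$ is easily evaluated. For $(d,q)=(3,1)$, $\mathcal C(A)=4\pi\sinh(\omega_1)/\omega_1$. For $q=2$ we used the expansion in scalar ${}_0F_1$ functions (Muirhead, 1975).

Table 1. *Logarithmic errors of the first-order approximation* (4) *and the modified approximation* (6)

| $d$ | $q$ | Singular values | $\log(\hat{\mathcal C}_1/\mathcal C)$ | $\log(\hat{\mathcal C}/\mathcal C)$ | $1/n-1/(2s)$ |
|---|---|---|---|---|---|
| 3 | 1 | 2 | 0·060 | 0·0056 | 0·061 |
| 2 | 2 | 3, 1 | 0·69 | 0·040 | 0·51 |
| 3 | 2 | 2, 2 | 0·43 | 0·017 | 0·19 |
| 10 | 2 | 6, 6 | 0·11 | 0·0014 | 0·014 |
| 3 | 3 | all zero | 1·6 | 0·088 | 0·75 |
| 100 | 50 | all zero | 125 | 0·0012 | 0·0097 |
| 100 | 100 | all zero | 1275 | 0·12 | 0·99 |

In each row, the error of (6) is at most about one-eighth of the final column. Proposition 1 shows that $K\geqslant1/8$. Our proof does not supply a numerical upper bound for $K$.

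## APPENDIX

### A·1. *Notation and preliminary formulae*

Write $\hat W=\log\hat{\mathcal C}$, $y_j=\omega_j^2$ and $\partial_j=\partial/\partial y_j$. The notation $a\lesssim b$ means $|a|\leqslant cb$ for an absolute constant $c$. A function of $A$ is called invariant if it is smooth and depends only on the singular values.

The functions $s$, $\sigma$ and $\hat W$ are invariant. For $s$, apply the implicit function theorem to $n/s+\operatorname{tr}(Y^{-1/2})=2$, where $Y=s^2I_q+A^{\rm T}A$. Next,

$$
\prod_j(\zeta-\rho_j^2)=\det(\zeta I_q-Y)\,\big[1+\tfrac12\operatorname{tr}\{A^{\rm T}A\,Y^{-1/2}(\zeta I_q-Y)^{-1}\}\big],
$$

so this polynomial has coefficients which are smooth in $A$. The symmetric sums over the $\rho_j$ in $\hat W$ are single or double contour integrals against its logarithmic derivative, and so they are smooth too.

In the calculations of §§ A·1–A·4, $A$ is diagonal with distinct positive entries $\omega_j$, in any order. The inequalities obtained extend by continuity to all $\omega_j\geqslant0$.

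We use a complex variable $u$ and put $z=u^2-s^2$, so that $u=r_j$ corresponds to $z=y_j$. A prime denotes ${\rm d}/{\rm d}u$, and $\partial_z=(2u)^{-1}{\rm d}/{\rm d}u$. If $w(u)$ also depends on $y_1,\ldots,y_q$, then $\delta w$ and $\dot w$ denote its derivatives in $y_1$ at fixed $u$ and at fixed $z$, respectively. Thus $\dot w=\delta w+(s\,\delta s/u)w'$. Define

$$
\mathcal Dw=\sum_{j=1}^q\frac{zw(u)-y_jw(r_j)}{z-y_j},\qquad\mathcal Bw=\partial_z(zw)-2w .
$$

Let $f$ be invariant, and put $f_j=2\partial_jf$. Adding $t$ to entry $(j,1)$ of $A$ increases $y_1$ by $t^2$ if $j>q$. If $2\leqslant j\leqslant q$, it increases $y_1+y_j$ by $t^2$ and leaves $y_1y_j$ fixed. Also $\partial^2f/\partial\omega_1^2=f_1+2y_1\partial_1f_1$. Hence

$$
\Delta_1f=2y_1\partial_1f_1+nf_1+\sum_{j\geqslant2}\frac{y_1f_1-y_jf_j}{y_1-y_j}.
$$

If $f_j=w(r_j)$ for every $j$, it follows that, at $u=r_1$,

$$
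\nabla_1f=(\omega_1w,0,\ldots,0)^{\rm T},\qquad\Delta_1f=nw+\mathcal Dw+\mathcal Bw+2z\dot w. \tag{A1}
$$

We need the rational functions

$$
\begin{aligned}
\phi(u)&=1-\frac n{2(u+s)}-\sum_j\frac1{2(u+r_j)},\qquad\gamma(u)=\sum_j\Big(\frac1{u+\rho_j}-\frac1{u+r_j}\Big),\qquad\chi(u)=\gamma(u)-\frac2{u+s},\\
\psi(u)&=\phi(u)-\frac{\chi(u)}2-\frac1{4u}=1-\frac{n-2}{2(u+s)}-\sum_j\frac1{2(u+\rho_j)}-\frac1{4u},\\
M(u)&=1+\sum_j\frac{y_j}{2r_j(z-y_j)}=\prod_j\frac{u^2-\rho_j^2}{u^2-r_j^2}.
\end{aligned}
$$

As a function of $z$, $M$ has positive residues, and $M(s)=n/(2s)>0$ by (5). Its zeros and poles therefore interlace strictly. After relabelling the $\rho_j$, the intervals $[\rho_j,r_j]$ are nondegenerate, disjoint and contained in $(s,\infty)$.

Comparing residues in $z$ and limits at infinity gives the last equality in

$$
T(u):=\phi(u)+\phi(-u)=2+\frac{ns}z+\sum_j\frac{r_j}{z-y_j}=\frac{2u^2}zM(u). \tag{A2}
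$$

By (5), $\phi(0)=0$. Put $\lambda=\sigma^{-1}(ns^{-5}+\sum_jr_j^{-5})$, so that $0<\lambda\leqslant s^{-2}$, and write $\chi_0=\chi(0)$ and $\chi_1=\chi'(0)$. Expanding both forms of (A2) at zero, and using $M'/M=\gamma(u)-\gamma(-u)$, we obtain

$$
T(u)=-\sigma u^2\{1+\lambda u^2+O(u^4)\},\qquad M(0)=\sigma s^2/2,\qquad\chi_1=\lambda+s^{-2}. \tag{A3}
$$

Finally, let

$$
H(u)=\frac{\chi(u)+\chi(-u)}{2T(u)} .
$$

This function has poles only at $0$ and the $\pm\rho_j$, and is $O(u^{-2})$ at infinity. The sum of its principal parts at the points $-\rho_j$ is

$$
H_-(u)=\frac1{2\pi{\rm i}}\int_{\operatorname{Re}v=-s/2}\frac{H(v)}{u-v}\,{\rm d}v\qquad(\operatorname{Re}u>-s/2), \tag{A4}
$$

where vertical lines are oriented upwards.

### A·2. *The gradient of the approximation*

**LEMMA 1.** *For each $i$, $2\partial_i\hat W=w(r_i)$, where $w=w_0+w_1+w_2$ and*

$$
w_0=\frac\phi u,\qquad w_1=-\frac\chi{2u}-\frac1{4u^2},\qquad w_2=\frac{H_-'}{2u}+\frac1\sigma\Big(\frac7{16u^5}+\frac{\chi_0}{2u^4}+\frac{4\chi_0^2-3\lambda}{16u^3}\Big).
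$$

*The even part of $w_2$ is $\partial_zH/2$.*

*Proof.* Differentiating (5) and the definition of $\sigma$ gives

$$
s\,\partial_is=-\frac1{2\sigma r_i^3},\qquad\partial_i\sigma=\frac32\Big(\frac\lambda{r_i^3}-\frac1{r_i^5}\Big). \tag{A5}
$$

We have $r_j\partial_ir_j=s\,\partial_is$ for $j\ne i$, and $r_i\partial_ir_i=s\,\partial_is+1/2$. By (5), $n/(sz)+\sum_j1/\{r_j(z-y_j)\}=T/u^2$. Differentiating (A2) at fixed $u$ therefore gives

$$
\partial_iT=-s\,\partial_is\,\Big(\frac Tu\Big)'+\frac1{4r_i}\Big\{\frac1{(u-r_i)^2}+\frac1{(u+r_i)^2}\Big\}. \tag{A6}
$$

Since $\rho_j$ is a simple zero of $T$,

$$
\partial_i\rho_j=\frac{s\,\partial_is}{\rho_j}-\frac1{4r_iT'(\rho_j)}\Big\{\frac1{(r_i-\rho_j)^2}+\frac1{(r_i+\rho_j)^2}\Big\}. \tag{A7}
$$

From (3), $\partial\log F/\partial\rho_j=\psi(\rho_j)$. Near zero,

$$
\psi(u)=-\frac1{4u}-\frac{\chi_0}2+\psi_1u+O(u^2),\qquad\psi_1=\frac{n-2}{2s^2}+\frac12\sum_j\rho_j^{-2}.
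$$

There are three contributions to $2\partial_i\hat W$.

First, by (A5), the power of $\sigma$ in (6) contributes

$$
\frac1{16\sigma}\Big(\frac1{r_i^5}-\frac\lambda{r_i^3}\Big). \tag{A8}
$$

Second, we collect the remaining terms proportional to $\partial_is$, including those from the first term of (A7). Put $P=\sum_j1/\rho_j$, so that $\chi_0=P-2+(n-2)/s$ by (5). The coefficient of $\partial_is$ in $\partial_i\hat W$ is

$$
\begin{aligned}
\sum_j\frac{s\psi(\rho_j)}{\rho_j}-\sum_j\frac{n-2}{2(\rho_j+s)}+\frac{{\rm d}h}{{\rm d}s}
&=sP-\frac{(n-2)P}2-\frac{sP^2}4-\frac s4\sum_j\rho_j^{-2}+\frac{{\rm d}h}{{\rm d}s}\\
&=-\frac{s\chi_0^2}4-\frac{s\psi_1}2 .
\end{aligned}
$$

By (A5), the contribution to $2\partial_i\hat W$ is

$$
\frac1{\sigma r_i^3}\Big(\frac{\chi_0^2}4+\frac{\psi_1}2\Big). \tag{A9}
$$

Third, the last term of (A7) contributes $Q'(r_i)/(2r_i)$, where $Q$ is the odd function

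$$
Q(u)=\sum_j\frac{\psi(\rho_j)}{T'(\rho_j)}\Big(\frac1{u-\rho_j}+\frac1{u+\rho_j}\Big).
$$

Put $S=Q-\psi/T$. The residue of $T$ at $r_i$ is $1/2$, so $Q'(r_i)=2\psi(r_i)+S'(r_i)$. Since $\psi/u=w_0+w_1$, the third contribution is the value of $w_0+w_1+\partial_zS$ at $r_i$.

The poles of $S$ at the $+\rho_j$ cancel, which leaves poles only at $0$ and the $-\rho_j$. Moreover,

$$
S(u)+S(-u)=H(u)-1 .
$$

Hence $S$ and $H$ have the same principal parts at the $-\rho_j$. Using (A3) for the principal part at zero, we find

$$
S(u)=-\frac12+H_-(u)+\frac1\sigma\Big(-\frac1{4u^3}-\frac{\chi_0}{2u^2}+\frac{\psi_1+\lambda/4}u\Big).
$$

Adding (A8) and (A9), with $u$ in place of $r_i$, to $\partial_zS$ gives $w_2$. Those two terms are odd in $u$, so $w_2$ has the same even part as $\partial_zS$, namely $\partial_zH/2$. $\square$

### A·3. *Three identities*

Define $\mathcal Jw=2zw_0w+nw+\mathcal Dw$. Put $V=uM=zT/(2u)$, which is odd, and $m=n/2+\sum_jz/\{2(z-y_j)\}$, which is even. Separating $\phi$ into its even and odd parts gives

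$$
zw_0=V-m,\qquad\mathcal Jw=2Vw-\sum_j\frac{y_jw(r_j)}{z-y_j}. \tag{A10}
$$

By (A3), $2V=\sigma u\{s^2+(s^2\lambda-1)u^2+O(u^4)\}$ near zero.

**LEMMA 2.** *Identically in $u$,*

$$
zw_0^2+nw_0+\mathcal Dw_0=1,\qquad\mathcal Jw_1+\mathcal Bw_0=0,\qquad\mathcal Jw_2+zw_1^2+\mathcal Bw_1+\frac z{8u^4}=0 .
$$

*In addition, $\mathcal J(u^{-3})=\sigma s^2u^{-2}$.*

*Proof.* In each case, the difference between the two sides is rational and vanishes at infinity. It has no pole in $\operatorname{Re}u\geqslant0$ except possibly at zero, because the singularities of $\mathcal Dw$ at the $r_j$ are removable. By Liouville's theorem, it suffices to show that the difference is even and has no pole at zero.

Let superscripts e and o denote even and odd parts. The operator $\mathcal B$ preserves parity, and $(\mathcal Jw)^{\rm o}=2Vw^{\rm e}$ by (A10). The final assertion of the lemma follows at once from the expansion of $V$.

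For the first identity, (A10) shows that the left-hand side equals

$$
\frac{V^2-m^2}z-\sum_j\frac{y_jw_0(r_j)}{z-y_j},
$$

which is even. It is regular at zero because $\phi(0)=0$.

For the second, $\chi(u)-\chi(-u)=M'/M-4u/z$, so

$$
w_0^{\rm o}=\frac Vz,\qquad w_1^{\rm e}=\frac1z-\frac{\partial_zV}{2V},\qquad w_1^{\rm o}=-\frac{VH}z .
$$

The odd part of $\mathcal Jw_1+\mathcal Bw_0$ is $2Vw_1^{\rm e}+\partial_zV-2V/z=0$. Any pole at zero is at most simple, and evenness excludes it.

For the third, the odd part is

$$
2Vw_2^{\rm e}+2zw_1^{\rm e}w_1^{\rm o}+\mathcal Bw_1^{\rm o}=V\partial_zH+V\partial_z(zw_1^{\rm o}/V)=0 .
$$

Near zero, $w_1=-1/(4u^2)-\chi_0/(2u)-\chi_1/2+O(u)$. The only negative even powers which occur in the four terms are $u^{-4}$ and $u^{-2}$. Their coefficients, multiplied by 16, are as follows.

| Power | $\mathcal Jw_2$ | $zw_1^2$ | $\mathcal Bw_1$ | $z/(8u^4)$ |
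|---|---|---|---|---|
| $u^{-4}$ | $7s^2$ | $-s^2$ | $-4s^2$ | $-2s^2$ |
| $u^{-2}$ | $4s^2(\lambda+\chi_0^2)-7$ | $1-4s^2(\chi_0^2+\chi_1)$ | $8$ | $2$ |

Both rows sum to zero, the second because $\chi_1=\lambda+s^{-2}$. $\square$

Define the residual and the linearized operator by

$$
R=\Delta_1\hat W+|\nabla_1\hat W|^2-1,\qquad\mathcal L=\Delta_1+2\nabla_1\hat W\cdot\nabla_1 .
$$

We need the value of $\dot w_0$. If $u^2$, $s^2$ and all the $r_j^2$ increase at the common rate 2, then $\phi$ changes at the rate

$$
\frac1{2u}\Big\{\frac n{s(u+s)}+\sum_j\frac1{r_j(u+r_j)}\Big\}=\frac\phi{u^2},
$$

by (5). Thus $\phi/u$ is stationary, and the dependence of $s$ on $y_1$ does not contribute to $\dot w_0$. It follows that $\dot w_0=1/\{4ur_1(u+r_1)^2\}$, so $2z\dot w_0=z/(8u^4)$ at $u=r_1$. Combining this with (A1) and Lemmas 1 and 2, we obtain, at $u=r_1$,

$$
R=2zw_1w_2+zw_2^2+\mathcal Bw_2+2z(\dot w_1+\dot w_2). \tag{A11}
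$$

### A·4. *Uniform estimates*

Write $r=r_1$ and define

$$
\kappa=\sigma s^3=n+\sum_j\Big(\frac s{r_j}\Big)^3,\qquad\tau=\frac1{\sigma s^2r}=\frac s{\kappa r}.
$$

Then $\tau\leqslant s/r\leqslant1$. The comparison function $b$ and its scaled derivative $\beta$ are

$$
b=\frac1n-\frac1{(2ns)^{1/2}},\qquad\beta=s\frac{{\rm d}b}{{\rm d}s}=\frac1{2(2ns)^{1/2}} .
$$

**LEMMA 3.** *There is an absolute constant $c\geqslant1$ such that, at every diagonal $A$ with nonnegative entries,*

$$
|R|\leqslant\frac{c\tau}{r^2},\qquad\Big|\mathcal Lb+\frac\beta{r^2}\Big|\leqslant\frac{c\beta\tau}{r^2},\qquad|\nabla_1b|\leqslant\frac{\beta\tau}r,\qquad\Big|\frac{\partial\hat W}{\partial\omega_j}\Big|\leqslant c\quad(j=1,\ldots,q).
$$

*Proof. Step 1: bounds from interlacing.* If $\operatorname{Re}v\geqslant-3s/4$ and $t\geqslant s$, then $|v+t|\geqslant t/4$ and $|v|+t\lesssim|v+t|$. The function $\gamma(v)$ is the integral of $(v+t)^{-2}$ over the disjoint intervals $[\rho_j,r_j]$. Hence, in this half-plane,

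$$
|\gamma(v)|+|\chi(v)|\lesssim(|v|+s)^{-1},\qquad\chi'(v)\lesssim(|v|+s)^{-2}. \tag{A12}
$$

Interlacing also gives

$$
p(v):=\prod_j\frac{v+r_j}{v+\rho_j}=1+\sum_j\frac{\alpha_j}{v+\rho_j},\qquad\alpha_j>0 .
$$

In the same half-plane we therefore have $|p(v)|\leqslant4p(0)$, and the integral of $|p'|$ along any vertical line is at most $4\pi p(0)$. Furthermore $1/M(v)=p(v)p(-v)$ and $\gamma=-p'/p$, and $p(0)^2=2\tau r$ by (A3).

Let $\|\cdot\|$ denote the $L^1$ norm on the two lines $\operatorname{Re}v=\pm s/2$. In the strips $s/2\leqslant|\operatorname{Re}v|\leqslant3s/4$, $|v^2-s^2|$ is comparable with $|v|^2$. There, (A2) and (A12) give

$$
1/T(v)\lesssim\tau r,\qquad T'(v)/T(v)\lesssim1/|v|. \tag{A13}
$$

Since

$$
H(v)=-\frac{v^2-s^2}{4v^2}\{p'(v)p(-v)+p(v)p'(-v)\}+\frac s{v^2}\,p(v)p(-v),
$$

we also have $\|H\|\lesssim\tau r$.

*Step 2: derivatives in $y_1$.* From (A5), and the analogous derivative of $ns^{-5}+\sum_jr_j^{-5}$,

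$$
\delta s=-\frac{\tau s}{2r^2},\qquad\frac{\delta\sigma}\sigma\lesssim\frac\tau{r^2},\qquad\delta\lambda\lesssim\frac\tau{s^2r^2}. \tag{A14}
$$

By (A2), $\delta M/M=\delta T/T-2s\,\delta s/(v^2-s^2)$. In the strips, (A6), (A13) and (A14) therefore give

$$
\Big|\frac{\delta T}T\Big|+\Big|\frac{\delta M}M\Big|\lesssim\frac{\tau s^2}{r^2|v|^2}+\frac\tau{(|v|+r)^2}.
$$

The right-hand side is $\lesssim\tau/r^2$, and its integral along a vertical line in the strips is $\lesssim\tau/r$.

The sum of the principal parts of $\delta M/M$ in the left half-plane is $-\delta p/p$. Representing this sum as in (A4) and differentiating gives

$$
\delta\gamma(u)=-\frac1{2\pi{\rm i}}\int_{\operatorname{Re}v=-3s/4}\frac{\delta M(v)}{M(v)}\frac{{\rm d}v}{(u-v)^2}\qquad(\operatorname{Re}u>-3s/4).
$$

Also $\delta\chi=\delta\gamma+2\,\delta s/(u+s)^2$. Using $\tau\leqslant s/r$, and Fubini's theorem for the last bound, we find

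$$
\delta\chi(r)\lesssim\frac\tau{r^3},\qquad\delta\chi_0\lesssim\frac\tau{rs^2}\leqslant\frac1{sr^2},\qquad\|\delta\chi\|\lesssim\frac\tau{rs}\leqslant\frac1{r^2}. \tag{A15}
$$

Now $\delta H=\{\delta\chi(v)+\delta\chi(-v)\}/(2T)-H\,\delta T/T$, so $\|\delta H\|\lesssim\tau/r$. By Cauchy's theorem, the contour in (A4) can be held fixed when differentiating in $y_1$. Thus

$$
H_-'(r)\lesssim\tau/r,\qquad H_-''(r)\lesssim\tau/r^2,\qquad\delta H_-'(r)\lesssim\tau/r^3. \tag{A16}
$$

*Step 3: conclusion.* Substitute (A12) and (A14)–(A16) into the formulae of Lemma 1, using $1/\sigma=\tau s^2r$ and $\lambda\leqslant s^{-2}$. At $u=r$,

$$
\begin{aligned}
w_1&\lesssim r^{-2},&w_1'&\lesssim r^{-3},&\delta w_1&\lesssim\tau r^{-4},\\
w_2&\lesssim\tau r^{-2},&w_2'&\lesssim\tau r^{-3},&\delta w_2&\lesssim\tau r^{-4}.
\end{aligned}
$$

Since $s\,\delta s/r\lesssim\tau/r$, both $\dot w_1$ and $\dot w_2$ are $\lesssim\tau r^{-4}$. As $0\leqslant z\leqslant r^2$, (A11) gives the bound on $R$.

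By (5), $0\leqslant\phi(r)\leqslant1$, and $r>1/2$. Hence $\partial\hat W/\partial\omega_1=\omega_1w(r)\lesssim1$. The same bound holds for every $\omega_j$ by symmetry.

Finally, (A5) gives $2\partial_jb=w_b(r_j)$, where $w_b=-\beta/(\sigma s^2u^3)$. At $u=r$ we have $|w_b|=\beta\tau/r^2$, which gives the bound on $\nabla_1b$. By (A1),

$$
\mathcal Lb=\mathcal Jw_b+2z(w_1+w_2)w_b+\mathcal Bw_b+2z\dot w_b .
$$

The first term is $-\beta/r^2$ by Lemma 2. The others are $\lesssim\beta\tau/r^2$, by (A14) and the bounds on $w_1$ and $w_2$. $\square$

### A·5. *Behaviour at infinity and a maximum principle*

Fix $n$, and let $q$ vary with $d=n+q-1$. Write $E=W-\hat W$, with a subscript $q$ where needed. For $q=0$, set $\mathcal C=1$. In that case $s=n/2$ and $\sigma=8/n^2$, so $\hat{\mathcal C}=1$ and $E_0=b_0=0$.

**LEMMA 4.** *Let $q\geqslant1$ and $\omega'=(\omega_2,\ldots,\omega_q)$. As $\omega_1\to\infty$, uniformly for bounded $\omega'$,*

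$$
E_q(\omega_1,\omega')\to E_{q-1}(\omega'),\qquad b_q(\omega_1,\omega')\to b_{q-1}(\omega').
$$

*Moreover $|E_q|\leqslant c_{n,q}(1+\omega_2+\cdots+\omega_q)$, where $c_{n,q}$ does not depend on the singular values.*

*Proof.* In (1), first integrate over the last $q-1$ columns, with the first column $x$ fixed. The inner integral is the constant for $\mathcal V_{d-1,q-1}$, evaluated at the projection of the last $q-1$ columns of $A$ onto $x^\perp$. The singular values of this projection tend to $\omega'$ as $x\to(1,0,\ldots,0)^{\rm T}$. Laplace's method on the sphere gives, uniformly for bounded $\omega'$,

$$
\mathcal C_q(\omega_1,\omega')\sim(2\pi/\omega_1)^{(d-1)/2}e^{\omega_1}\,\mathcal C_{q-1}(\omega'). \tag{A17}
$$

The term $1/r_1$ in (5) tends to zero, so $s$, $\sigma$, $b$ and $r_2,\ldots,r_q$ converge to their values for $\omega'$. The lower right $(q-1)\times(q-1)$ block of $G$ converges in the same way. The other off-diagonal entries are $O(\omega_1^{1/2})$, and $G_{11}=\omega_1^2-\omega_1/2+O(1)$. Taking Schur complements shows that these off-diagonal entries move the eigenvalues by $O(1/\omega_1)$. Thus the largest $\rho_j$ is $\omega_1-1/4+o(1)$, and the rest converge to their values for $\omega'$. Substitution in (6) shows that $\hat{\mathcal C}$ also satisfies (A17), which proves the first assertion.

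In particular, $E_q(\omega_1,0,\ldots,0)$ is bounded. The last assertion now follows from Lemma 3 and $|\partial W/\partial\omega_j|\leqslant1$. $\square$

**LEMMA 5.** *Let $g$ be a smooth function with $g(0)=0$ which is Lipschitz on the range of $E$. Let $K_0>0$, $\ell\geqslant0$ and $U=g(E)-K_0b$. Suppose that $U>\ell$ for some $q$ and some $A$. Then, for some $q\geqslant1$, there is a diagonal matrix with $\omega_1\geqslant\cdots\geqslant\omega_q\geqslant0$ at which*

$$
U>\ell,\qquad\nabla_1U=0,\qquad\mathcal LU\leqslant0 .
$$

*Proof.* Take the least $q$ for which $U$ exceeds $\ell$ somewhere. Then $q\geqslant1$, because $U_0=0$. Order the singular values decreasingly, and put $\Pi(A)=\omega_2^2+\cdots+\omega_q^2$. Choose $\eta>0$ so small that $\sup(U-\eta\Pi)>\ell$.

By the growth bound in Lemma 4, $\Pi$ is bounded along a maximizing sequence. If $\omega_1\to\infty$ along a subsequence, Lemma 4 and the minimality of $q$ would give $\limsup U\leqslant\ell$, which is impossible. The supremum is therefore attained. By invariance, it is attained at a diagonal matrix $A^*$ with ordered nonnegative entries.

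For any $A$, the first column has length at most $\omega_1$. Hence $\Pi(A)$ is at most the sum of the squared lengths of the last $q-1$ columns, with equality at $A^*$. If $A$ differs from $A^*$ only in its first column, then $\Pi(A)\leqslant\Pi(A^*)$, and so $U(A)\leqslant U(A^*)$. Thus $\nabla_1U=0$ and $\mathcal LU=\Delta_1U\leqslant0$ at $A^*$. $\square$

### A·6. *Proof of Theorem 1*

By (2) and the definition of $R$,

$$
\mathcal LE+|\nabla_1E|^2=-R. \tag{A18}
$$

Suppose that $\omega_1$ is the largest singular value. Then $\kappa\geqslant n$ and, by (5),

$$
\kappa\geqslant\Big(\frac sr\Big)^2\Big(n+\sum_j\frac s{r_j}\Big)=2s\Big(\frac sr\Big)^2 .
$$

The geometric mean of these two bounds gives

$$
\tau\leqslant(2ns)^{-1/2}=2\beta\leqslant1 .
$$

Put $\tau_0=1/(4c)$, with $c$ as in Lemma 3. At an ordered diagonal matrix with $\tau\leqslant\tau_0$, that lemma gives

$$
|R|\leqslant\frac{2c\beta}{r^2},\qquad\mathcal Lb\leqslant-\frac{3\beta}{4r^2}. \tag{A19}
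$$

Call an ordered diagonal matrix exceptional if $\tau>\tau_0$. At such a matrix, $s/r>\tau_0$ and $\kappa<1/\tau_0$. Since $\kappa\geqslant n+q(s/r)^3$, both $n$ and $q$ are then bounded by absolute constants, and so is $r<(d+1)/(2\tau_0)$. The exceptional matrices thus lie in compact subsets of finitely many parameter spaces. By continuity, $|E|\leqslant\ell_0$ at all of them, for an absolute constant $\ell_0$. They also satisfy $2s-n=\sum_js/r_j>\tau_0$ and $n<1/\tau_0$, so

$$
b=\frac1n\Big\{1-\Big(\frac n{2s}\Big)^{1/2}\Big\}\geqslant b_*:=\tau_0\{1-(1+\tau_0^2)^{-1/2}\}>0 .
$$

We first prove that $E$ is bounded. Let $U=\pm E-8cb$, and suppose that $U>\ell_0$ somewhere. The matrix supplied by Lemma 5 is not exceptional, because $|E|>\ell_0$ there. At that matrix,

$$
|\nabla_1E|^2=64c^2|\nabla_1b|^2\leqslant64c^2\beta^2\tau_0^2/r^2\leqslant2\beta/r^2 .
$$

Then (A18) and (A19) give

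$$
0\geqslant\mathcal LU\geqslant(-2c-2+6c)\,\beta/r^2>0,
$$

a contradiction. As $b\leqslant1$, we conclude that $|E|\leqslant\ell_1:=\ell_0+8c$ for all $d$, $q$ and $A$.

Now let

$$
U=\pm(e^E-1)-K_0b,\qquad K_0=e^{\ell_1}\max(3c,1/b_*),
$$

and suppose that $U>0$ somewhere. Lemma 5 applies because $E$ is bounded. The matrix it supplies is not exceptional, since otherwise $U\leqslant e^{\ell_1}-K_0b_*\leqslant0$. By (A18), $\mathcal L(e^E)=-Re^E$, so (A19) gives

$$
0\geqslant\mathcal LU\geqslant(-2ce^{\ell_1}+3K_0/4)\,\beta/r^2>0,
$$

again a contradiction. Hence $|e^E-1|\leqslant K_0b$ everywhere, and therefore $|E|\leqslant Kb$ with $K=e^{\ell_1}K_0$.

Since $2s\geqslant n$, we have $b\leqslant1/n-1/(2s)$. This proves the first inequality in (7). The second follows from $2s\leqslant d+1$ and from (5), which gives $1/n-1/(2s)=(2n)^{-1}\sum_j1/r_j$. $\square$

### A·7. *Proofs of Propositions 1 and 2*

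*Proof of Proposition 1.* At $A=0$ we have $s=\rho_j=(d+1)/2$ and $\sigma=8/(d+1)^2$. Up to a term which depends only on $n$,

$$
\log\hat{\mathcal C}(0)=\frac\nu2\log(2\pi)+\frac q2\log2+\frac d4+\frac{d^2}2-\frac{(d+1)^2}8-\Big\{\frac{d(d-1)}4-\frac1{24}\Big\}\log(d+1).
$$

In passing from $(d-1,q-1)$ to $(d,q)$, $\nu$ increases by $d-1$, and $\log\mathcal C(0)$ increases by

$$
\log\frac{2\pi^{d/2}}{\Gamma(d/2)}=\frac{d-1}2\log\frac{2\pi}d+\frac12\log2+\frac d2-\mu\Big(\frac d2\Big).
$$

The logarithmic error therefore increases by $e_d$. It is zero when $q=0$, which proves the first formula.

Since $\mu(k/2)=1/(6k)+O(k^{-3})$, expanding the logarithm gives $e_k=1/\{8k(k+1)\}+O(k^{-3})$. The second formula follows from $\sum_{k=n}^d1/\{k(k+1)\}=q/\{n(d+1)\}$. $\square$

*Proof of Proposition 2.* From (4) and the total mass of ${\rm d}X$,

$$
\log\frac{\hat{\mathcal C}_1(0)}{\mathcal C(0)}=\sum_{i=0}^{q-1}\Big[\frac{d-i}2\log\Big(1-\frac id\Big)+\frac i2-\frac12\log\Big(1-\frac id\Big)+\mu\Big(\frac{d-i}2\Big)\Big].
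$$

The first two terms in the brackets sum to $i^2/(4d)+i^3/(12d^2)+\cdots$, and the third is $i/(2d)+\cdots$. Both series have nonnegative terms. The function $\mu$ is decreasing and satisfies $\mu(x)\geqslant1/(12x)-1/(360x^3)$, so the last term is at least $1/(6d)-1/(45d^3)$. Summing over $i$ gives the inequality. The same expansions give the statement for fixed $q$. $\square$
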